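\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\N}{\mathbb N^*}
\newcommand{\eps}{\varepsilon}

\title{Large-time local controllability of the Korteweg--de Vries equation:\\ The critical Neumann case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the real Korteweg--de Vries (KdV) equation on $(0,L)$, with $u_{xx}=0$ at both ends and the single control $u_x(L,t)$. For every constant state $c>-1$ and every length that is critical for $c$, we give a short proof of local exact controllability around $c$ in $L^2(0,L)$, \emph{provided the control time is large enough}. Capistrano-Filho and da Silva stated this for every positive time, but their proof has a gap. We do not recover short times. Instead we show that, for $c=0$ and $L\in\pi\N$, solutions that start from rest and stay in a given ball of $L^2(0,L)$ miss arbitrarily small targets when the time is short. The short-time statement with no bound on the solutions is left open.
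\end{abstract}

\section{Introduction}

The KdV equation \cite{KdV} describes long waves of small amplitude in shallow water. On a bounded interval, its control properties depend on the length of the interval. Rosier \cite{Rosier} discovered this for the linear system
\begin{equation}\label{dir}
\begin{cases}
z_t+z_x+z_{xxx}=F,&\text{in }(0,L)\times(0,T),\\
z(0,t)=z(L,t)=0,\quad z_x(L,t)=g(t),&\text{in }(0,T),\\
z(x,0)=z_0(x),&\text{in }(0,L).
\end{cases}
\end{equation}
With $F=0$ and $g$ as the control, \eqref{dir} is exactly controllable in $L^2(0,L)$ if and only if $L$ lies outside
\[
\cN:=\Big\{\tfrac{2\pi}{\sqrt3}\sqrt{m^2+ml+l^2}\ ;\ m,l\in\N\Big\}.
\]
For $L\in\cN$, the nonlinear equation with these boundary conditions was studied by power series expansions in \cite{CoCre,Cerpa,CeCre}. Obstructions in small time were found in \cite{CKN,NX,ZL}.

\subsection{Problem set}

Our subject is the system with Neumann boundary conditions
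\begin{equation}\label{kdv}
\begin{cases}
u_t+u_x+u_{xxx}+uu_x=0,&\text{in }(0,L)\times(0,T),\\
u_{xx}(0,t)=u_{xx}(L,t)=0,\quad u_x(L,t)=h(t),&\text{in }(0,T),\\
u(x,0)=u_0(x),&\text{in }(0,L).
\end{cases}
\end{equation}
States and controls are real valued, and $\|\cdot\|$ is the norm of $L^2(0,L)$. A \emph{trajectory} is a solution of \eqref{kdv}, for some $h\in L^2(0,T)$, in the space
\[
\cZ_T:=C([0,T];L^2(0,L))\cap L^2(0,T;H^1(0,L)).
\]
Every constant $c$ is an equilibrium. For $c>-1$, the linearization at $c$ is exactly controllable if and only if $L$ lies outside
\[
\cR_c:=\frac1{\sqrt{1+c}}\,\big(\cN\cup\pi\N\big),
\]
see \cite[Theorem 1.1]{CCZ}. The same paper settles the nonlinear problem at noncritical lengths.

\begin{theorem}[Caicedo, Capistrano-Filho, Zhang {\cite[Theorem 1.2]{CCZ}}]\label{noncrit}
Let $T>0$, $d>-1$ and $L\notin\cR_d$. There is $\delta_d>0$ such that any two states at $L^2$-distance less than $\delta_d$ from $d$ are joined by a trajectory in time $T$.
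\end{theorem}

This leaves two questions.

\medskip
\noindent\textbf{Question $\mathcal A$:} \emph{If $L\in\cR_c$, is \eqref{kdv} locally exactly controllable around $c$ in some time?}

\medskip
\noindent\textbf{Question $\mathcal B$:} \emph{If so, can the time be taken arbitrarily short?}
\medskip

The closest earlier work is that of Capistrano-Filho and da Silva \cite[Theorems 1.3 and 1.4]{CS}, who state that both answers are positive. Their plan, for $c=0$, is to go to a nearby noncritical constant, rest there, and then go to the target. The first and last legs are built in \cite[Section 3.2]{CS} by a contraction. It uses the control operator $\Psi^\eps$ of the linearization at a small constant $\eps$, and treats $\eps u_x-uu_x$ as a source.

This step requires $\eps\|\Psi^\eps\|$ to be small, which is impossible. If it were small, the same contraction without the term $uu_x$ would make the linearization at $0$ exactly controllable, although $L\in\cR_0$.

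\subsection{Main results}

The first result answers Question $\mathcal A$ at every critical length.

\begin{theorem}\label{main}
Let $c>-1$ and $L\in\cR_c$. There are $T_*>0$ and $\delta>0$ with the following property. For every $T\ge T_*$ and all $u_0,u_T\in L^2(0,L)$ with
\[
\|u_0-c\|<\delta,\qquad \|u_T-c\|<\delta,
\]
there is $h\in L^2(0,T)$ such that \eqref{kdv} has a solution $u\in\cZ_T$ with $u(\cdot,T)=u_T$.
\end{theorem}

Theorem \ref{main} falls short of the statement in \cite{CS} in one respect: it requires $T\ge T_*$. The second result shows that, in general, no argument that stays near the equilibrium can remove this restriction.

\begin{theorem}\label{obs}
Let $L\in\pi\N$ and $R>0$. There is $T_R>0$ such that, for each $T\in(0,T_R]$, there are smooth states $u_T$ with $\|u_T\|$ arbitrarily small for which no trajectory satisfies
\[
u(\cdot,0)=0,\qquad u(\cdot,T)=u_T,\qquad \max_{0\le t\le T}\|u(\cdot,t)\|\le R.
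\]
\end{theorem}

The construction of \cite{CS} would give trajectories in the unit ball for every $T$, so Theorem \ref{obs} rules it out at these lengths. The theorems of \cite{CS}, as worded, put no bound on the trajectories. For $T<T_*$ we neither prove nor disprove them.

\subsection{Heuristic and paper's outline}

We keep from \cite{CS} the idea of passing through a noncritical constant $d$, which is a form of Coron's return method \cite{Coron}. By Theorem \ref{noncrit} and time reversal, it suffices to steer the single state $0$ \emph{approximately} to one such $d$.

The radius $\delta_d$ may shrink as $d\to0$, so we keep $d$ away from $0$ and travel slowly, as in the quasi-static deformations of Coron and Tr\'elat \cite{CT}. The model is the explicit trajectory
\begin{equation}\label{affine}
1+u(x,t)=\frac{1+a+bx}{1+bt}.
\end{equation}
However small the slope $b<0$ is, this solution rises by a fixed amount while remaining almost flat. A small curvature of the right shape has the same effect, because it creates a slope. One energy estimate for $u_{xx}$, which solves Rosier's system \eqref{dir}, controls the error. We therefore never have to steer each of the directions missed by the linearization, or to estimate a control cost. To create the initial slope or curvature when $L\in\pi\N$, we use a second-order expansion, a tool taken from \cite{CoCre,Cerpa}.

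Theorem \ref{obs} is a quadratic obstruction of the kind found in \cite{CKN,NX}. We add to an uncontrollable moment the weighted square of a primitive of $u$, and use Kato's multiplier identity \cite{Kato}. Zhuo and Liu \cite{ZL} use a related functional, built from the Lax pair, for Dirichlet conditions.

Section \ref{sec2} collects the well-posedness theory. Section \ref{sec3} proves both theorems, without using any result of \cite{CS}. Section \ref{sec4} lists what remains open.

\section{Overview of the well-posedness theory}\label{sec2}

We write $\int$ for $\int_0^L dx$, $[f]$ for $f(L)-f(0)$, and $u(t)$ for $u(\cdot,t)$.

\begin{proposition}[{\cite[Proposition 2.5 and Theorem 2.8]{CCZ}}]\label{wp}
For $(u_0,h)$ in a bounded subset of $L^2(0,L)\times L^2(0,1)$, system \eqref{kdv} has a unique solution in $\cZ_T$ for a common $T>0$, and the solution map is Lipschitz. The linear equation $u_t+u_{xxx}=f\in L^1(0,T;L^2(0,L))$, with the same boundary conditions, has a unique mild solution in $\cZ_T$ for every $T$. This solution and its trace $u_x(0,\cdot)\in L^2(0,T)$ depend continuously on $(u_0,h,f)$.
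\end{proposition}

It follows that $u\in\cZ_T$ is a trajectory if and only if there are $h,h_0\in L^2(0,T)$ such that
\begin{equation}\label{weak}
\frac{d}{dt}\int u\psi+\int u_x\big((1+u)\psi+\psi''\big)=h\,\psi'(L)-h_0\,\psi'(0)
\qquad\text{for all }\psi\in H^2(0,L).
\end{equation}
Indeed, regard $f=-(1+u)u_x$ as a given source. The mild solution satisfies the identity with $h_0=u_x(0,\cdot)$, by density. It is the only solution with the given $u_0$ and $h$, as one sees by taking $\psi$ in the domain of the adjoint generator, where $\psi'(0)=0$.

By \eqref{weak}, trajectories can be concatenated. They can also be \emph{reversed}: $u(L-x,T-t)$ is a trajectory, with control $-h_0(T-t)$. Moreover, if the initial state of a trajectory is slightly perturbed and the control is kept, then the solution still exists on $[0,T]$ and its final state varies continuously. This follows from finitely many applications of Proposition \ref{wp}.

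When $L\in\pi\N$, we will use the functions
\[
\varphi=\sin x-(x-\tfrac L2)\cos x,\qquad \psi_1=\cos x,\qquad \psi_2=\varphi-2t\cos x.
\]
Both $\psi_j$ solve $\psi_t+\psi_x+\psi_{xxx}=0$, with $\psi_x=\psi+\psi_{xx}=0$ at both ends. Hence \eqref{weak} gives
\begin{equation}\label{moment}
\frac{d}{dt}\int u\psi_j=-\int uu_x\psi_j,\qquad j=1,2.
\end{equation}

We next recall the linear theory of \eqref{dir}. Let $\cM$ be spanned by the real and imaginary parts of the solutions of
\begin{equation}\label{eig}
\phi'+\phi'''=\lambda\phi,\qquad \phi=\phi'=0\ \text{ at }x=0,L,\qquad \lambda\in\mathbb C.
\end{equation}

\begin{proposition}[Rosier \cite{Rosier}; see also \cite{CeCre}]\label{ros}
Let $T>0$.
\begin{enumerate}
\item[(i)] The solution map $(z_0,g,F)\mapsto z$ of \eqref{dir} is bounded from $L^2(0,L)\times L^2(0,T)\times L^1(0,T;L^2(0,L))$ to $\cZ_T$, uniformly for bounded $T$. If $g=0$, then
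\[
\|z(t)\|^2\le\|z_0\|^2+2\int_0^t\!\!\int zF,\qquad \|z(t)\|\le\|z_0\|+\int_0^t\|F\|.
\]
\item[(ii)] If $z_0=0$ and $F=0$, every element of $\cM^\perp$ equals $z(T)$ for some $g\in L^2(0,T)$. If $L\notin\cN$, then $\cM=\{0\}$.
\end{enumerate}
\end{proposition}

The two systems are linked by differentiation. Fix $\rho\in C_c^\infty(0,L)$ with $\int\rho=1$, and describe $u\in H^2(0,L)$ by its height, slope and curvature:
\[
\alpha=\int u\rho,\qquad \sigma=\int u_x\rho,\qquad z=u_{xx}.
\]
The map $u\mapsto(\alpha,\sigma,z)$ is an isomorphism from $H^2(0,L)$ onto $\mathbb R^2\times L^2(0,L)$, and
\begin{equation}\label{poinc}
\|u_x-\sigma\|_\infty\le C\|z\|,\qquad \|u-\alpha\|_\infty\le C\|u_x\|_\infty.
\end{equation}
In these coordinates the KdV equation reads
\begin{equation}\label{sys}
\begin{cases}
\dot\alpha=-\int(1+u)u_x\rho+\int z\rho',\\[2pt]
\dot\sigma=-\int u_x^2\rho-\int z\big((1+u)\rho+\rho''\big),\\[2pt]
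z_t+z_x+z_{xxx}=-uz_x-3u_xz,\qquad z(0,t)=z(L,t)=0.
\end{cases}
\end{equation}
We will prescribe $z_x(L,t)$ and read off the control $h=u_x(L,\cdot)$ afterwards.

\begin{lemma}\label{lift}
Let $u_0\in H^2(0,L)$ and $g\in L^2(0,T)$, and let $\gamma:\mathbb R\to\mathbb R$ be Lipschitz.
\begin{enumerate}
\item[(i)] System \eqref{sys}, with $u(0)=u_0$ and $z_x(L,t)=g(t)+\gamma(\alpha(t))$, has a local solution, which continues as long as $\|u\|_{H^2}$ stays bounded. This solution is a trajectory.
\item[(ii)] If $u_0=0$ and $\gamma=0$, then $g\mapsto u$ is a smooth map from a neighborhood of $0$ in $L^2(0,T)$ to $C([0,T];H^2)\cap L^2(0,T;H^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On an interval $[0,t_0]$ we have the bilinear estimate
\[
\|uz_x+3u_xz\|_{L^1(0,t_0;L^2)}\le C\sqrt{t_0}\,\|u\|_{C([0,t_0];H^2)}\|z\|_{\cZ_{t_0}}.
\]
The map $\alpha\mapsto\gamma(\alpha)$ from $C([0,t_0])$ to $L^2(0,t_0)$ has Lipschitz constant $O(\sqrt{t_0})$, and integrating the two scalar equations gains a factor $t_0$. By Proposition \ref{ros}(i), the integral form of \eqref{sys} is thus a contraction on a ball of $C([0,t_0];\mathbb R^2)\times\cZ_{t_0}$. The time $t_0$ depends only on $\gamma$ and on bounds for the data, which gives the continuation.

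Set $E=u_t+(1+u)u_x+u_{xxx}$. The three equations say that $\int E\rho=0$, $\int E_x\rho=0$ and $E_{xx}=0$, so $E=0$. Since $u_{xx}\in L^2(0,t_0;H^1_0)$, integration by parts gives \eqref{weak}.

In (ii), the system consists of a bounded quadratic part and a linear part. The linear part is inverted on $[0,T]$ by solving for $z$, then $\sigma$, then $\alpha$. The implicit function theorem applies.
\end{proof}

In the setting of (ii), the input $\eps g$ produces
\begin{equation}\label{exp}
u=\eps y+\eps^2v+O(\eps^3).
\end{equation}
Here $y_t+y_x+y_{xxx}=0$, and $y_{xx}$ solves \eqref{dir} with input $g$ and no source. The function $v_{xx}$ solves \eqref{dir} with input $0$ and source $-yy_{xxx}-3y_xy_{xx}$. All initial data are zero.

\section{Boundary controllability in the critical length}\label{sec3}

We take $c=0$ and $L\in\cR_0$; the general case will follow by scaling. A state is called \emph{reachable} if it is the final state of a trajectory, of any duration, that starts at $0$.

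If $L\in\cR_d$, then $3L^2(1+d)/\pi^2$ is an integer. This holds for $d=0$, and therefore
\begin{equation}\label{gap}
L\notin\cR_d\qquad\text{for }0<|d|\le d_0:=\frac{\pi^2}{4L^2}.
\end{equation}
Note that $d_0\le\frac14$. Our aim is to approximate some constant $d\in(0,d_0]$ by reachable states.

\subsection{An auxiliary result}

Suppose that $L$ is not an odd multiple of $\pi$. For $|\alpha|\le d_0$ and $k=\sqrt{1+\alpha}$, set
\[
Z_\alpha(x)=\frac1{k^2}\Big(1-\frac{\cos k(x-L/2)}{\cos(kL/2)}\Big).
\]
The denominator does not vanish, by \eqref{gap} and the assumption on $L$. Thus $Z_\alpha$ is smooth in $(\alpha,x)$, and
\begin{equation}\label{Z}
(1+\alpha)Z_\alpha+Z_\alpha''=1,\qquad Z_\alpha(0)=Z_\alpha(L)=0.
\end{equation}
Put $\kappa=\frac18\big(2\|\rho\|+\|\rho''\|\big)^{-1}$.

\begin{lemma}\label{drift}
Suppose that, for all small $\mu>0$, there is a reachable state $u^\mu\in H^2(0,L)$ such that, as $\mu\to0$,
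\[
\|u^\mu\|=o(1),\qquad \|u^\mu_x\|=o(\sqrt\mu),\qquad \|u^\mu_{xx}-\mu Z_0\|\le\kappa\mu.
\]
Then some constant $d\in(0,d_0]$ is an $L^2$-limit of reachable states.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lift} from $u^\mu$, with $g=0$ and $\gamma(\alpha)=\mu Z_\alpha'(L)$ for $|\alpha|\le d_0$. Put $\eta=\sqrt\mu$ and $e=z-\mu Z_{\alpha(t)}$. For small $\mu$, the bounds
\begin{equation}\label{boot}
|\alpha|\le d_0,\qquad |\sigma|\le\eta,\qquad \|e\|\le2\kappa\eta^2
\end{equation}
hold strictly at $t=0$. We work on the largest interval on which they hold. The constants in $O(\cdot)$ depend only on $L$ and $\rho$.

We have $\|z\|=O(\eta^2)$, so \eqref{poinc} gives $u_x=\sigma+O(\eta^2)$ and $u=\alpha+O(\eta)$. By \eqref{sys} and \eqref{Z},
\[
\dot\alpha=-(1+\alpha)\sigma+O(\eta^2),\qquad
\dot\sigma=-\sigma^2-\eta^2-\int e\big((1+\alpha)\rho+\rho''\big)+O(\eta^3).
\]
The choice of $\kappa$ bounds the last integral by $\eta^2/4$ in absolute value. Hence, for small $\mu$,
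\begin{equation}\label{slope}
-3\eta^2\le\dot\sigma\le-\eta^2/2.
\end{equation}
Since $(1+\alpha)Z_\alpha'+Z_\alpha'''=0$, the function $e$ solves \eqref{dir} with input $0$ and source
\[
F=-ue_x-3u_xe-\eta^2\big((u-\alpha)Z_\alpha'+3u_xZ_\alpha+\dot\alpha\,\partial_\alpha Z_\alpha\big).
\]
The expression in parentheses is $O(\eta)$, so
\[
2\int eF=-5\int u_xe^2+O(\eta^5)=O(\eta^5).
\]
For a fixed $s>0$ and $t\le s/\eta$, these estimates and Proposition \ref{ros}(i) give
\[
|\alpha|\le Cs+o(1),\qquad |\sigma|\le(3s+o(1))\eta,\qquad \|e\|^2\le(\kappa^2+Cs+o(1))\eta^4.
\]
Choose $s$, independently of $\mu$, so small that these bounds strictly improve \eqref{boot} for small $\mu$. The solution then exists and satisfies \eqref{boot} up to $t=s/\eta$.

By \eqref{slope}, $\dot\alpha\ge\eta^2t/4-o(\eta)$ on this interval, and so
\[
s^2/8-o(1)\le\alpha(s/\eta)\le d_0.
\]
Since $u=\alpha+O(\eta)$, the reachable states $u(s/\eta)$ converge along a sequence $\mu\to0$ to a constant in $[s^2/8,d_0]$.
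\end{proof}

\subsection{Construction of the trajectories}

\begin{proposition}\label{reach}
For every $L\in\cR_0$, some constant $d\in(0,d_0]$ is an $L^2$-limit of reachable states.
\end{proposition}

\begin{proof}
Let $Z'+Z'''=0$ and $Z(0)=Z(L)=0$. For $\phi$ as in \eqref{eig}, integration by parts gives $\lambda\int\phi Z=0$. The eigenvalue $\lambda=0$ occurs only for $L\in2\pi\N$, and then $\phi$ is a multiple of $1-\cos x$, which is orthogonal to $\sin x$. Consequently
\[
Z_0\in\cM^\perp\ \text{ if }L\notin\pi\N,\qquad \sin x\in\cM^\perp\ \text{ if }L\in\pi\N.
\]

\medskip
\noindent\textbf{First case:} $L\notin\pi\N$. By Proposition \ref{ros}(ii), we can choose $g$ in \eqref{exp} so that $y_{xx}(1)=Z_0$. The states $u(1)$ satisfy the hypotheses of Lemma \ref{drift} with $\mu=\eps$.

\medskip
\noindent\textbf{A common input for $L\in\pi\N$.} Let $z_*$ solve \eqref{dir} with $F=0$, $z_*(0)=0$ and $z_*(1)=\sin x$. The function $\sin x$ is itself a stationary solution, with a constant input. So, for $\tau\ge1$ and $T=\tau+2$, there is an input $g_\tau$ for which
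\[
y_{xx}(t)=
\begin{cases}
z_*(t),&0\le t\le1,\\
\sin x,&1\le t\le\tau+1,\\
\sin x-z_*(t-\tau-1),&\tau+1\le t\le T.
\end{cases}
\]
In particular, $y(T)$ is affine in $x$. On the middle interval, the equation for $y$ forces
\begin{equation}\label{plateau}
y=p+q\,(x-\tfrac L2-t)-\sin x,
\end{equation}
with constants $p,q$ that do not depend on $\tau$. Since constants solve the linear equation, $y(\tau+1+t)+q\tau$ does not depend on $\tau$ for $0\le t\le1$.

The terms of order $\eps$ in \eqref{moment} show that $y(t)$ is orthogonal to $\cos x$ and $\varphi$ at all times. We have $\int\cos x=\int\sin x\cos x=0$, and
\begin{equation}\label{ints}
\begin{aligned}
\int(x-\tfrac L2)\cos x&=\cos L-1,&\qquad \int\varphi&=2(1-\cos L),\\
\int(x-\tfrac L2)\varphi&=-\tfrac{3L}2(1+\cos L),& \int\varphi\sin x&=\tfrac{3L}4.
\end{aligned}
\end{equation}

\medskip
\noindent\textbf{Second case:} $L=n\pi$ with $n$ odd. Orthogonality gives $q=0$ and $p=3L/16$. On the middle interval,
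\[
-\int yy_x\cos x=\int(p-\sin x)\cos^2x=\frac{3L^2}{32}-\frac23>0.
\]
The other two intervals contribute to $Q:=-\int_0^T\!\int yy_x\cos x$ an amount that does not depend on $\tau$. Fix $\tau$ so large that $Q>0$.

The equation $3n^2=4(m^2+ml+l^2)$ has no integer solution for odd $n$, so $L\notin\cN$. By Proposition \ref{ros}(ii), the smooth map $g\mapsto u_{xx}(T)$ therefore has a surjective derivative at $0$. The kernel of this derivative contains $g_\tau$. The implicit function theorem gives inputs $\eps g_\tau+O(\eps^2)$ for which $u_{xx}(T)=0$. Thus $u(T)=a_\eps+b_\eps x$, with $a_\eps,b_\eps\to0$. By \eqref{moment},
\[
-2b_\eps=\int u(T)\cos x=\eps^2Q+O(\eps^3),
\]
so $b_\eps<0$ for small $\eps>0$. Now follow the trajectory \eqref{affine} until $1+b_\eps t=1/(1+d_0)$. The state reached is $(1+d_0)(1+a_\eps+b_\eps x)-1$, which tends to $d_0$.

\medskip
\noindent\textbf{Third case:} $L\in2\pi\N$. Here $Z_0=1-\cos x$. By \eqref{ints}, orthogonality to $\varphi$ gives $q=-1/4$, and it also shows that the affine function $y(T)$ is constant. Consider
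\[
P=\tfrac1{24}(t^2-2tx)(1-\cos x).
\]
It solves \eqref{dir} with zero initial state, input $0$, and source
\[
P_t+P_x+P_{xxx}=-\tfrac t4\cos x-\tfrac x{12}(1-\cos x).
\]
We compare this with the source $-yy_{xxx}-3y_xy_{xx}$ of $v_{xx}$. On the middle interval, \eqref{plateau} shows that their difference is a fixed function of $x$. On the other two intervals, both are $O(\tau)$ in $L^1_tL^2_x$. Proposition \ref{ros}(i) gives $\|v_{xx}(T)-P(T)\|=O(\tau)$, and hence
\[
\big\|v_{xx}(T)-\tfrac{\tau^2}{24}Z_0\big\|\le C\tau,
\]
with $C$ independent of $\tau$. Fix $\tau$ so large that $C\tau<\kappa\tau^2/24$. For the input $\eps g_\tau$, expansion \eqref{exp} gives, in $L^2(0,L)$,
\[
u(T)=O(\eps),\qquad u_x(T)=O(\eps^2),\qquad u_{xx}(T)=\eps^2v_{xx}(T)+O(\eps^3).
\]
Lemma \ref{drift} applies with $\mu=\eps^2\tau^2/24$.
\end{proof}

\subsection{Controllability on $\cR_c$ in large time}

\begin{proof}[Proof of Theorem \ref{main}]
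Let $k=\sqrt{1+c}$. The substitution $1+u(x,t)=k^2\big(1+\tilde u(kx,k^3t)\big)$ matches trajectories on $(0,L)$ with trajectories on $(0,kL)$, and sends $c$ to $0$. Since $kL\in\cR_0$, we may assume $c=0$.

Take $d$ from Proposition \ref{reach}. By \eqref{gap}, Theorem \ref{noncrit} applies at $d$ in time $1$ and provides a radius $\delta_d$. Fix a trajectory from $0$ that ends, at some time $T_0$, at distance less than $\delta_d$ from $d$. By continuous dependence, its control does the same for every initial state of norm less than some $\delta>0$. Every such state can therefore be steered exactly to $d$ in time $T_0+1$.

Apply this to $u_0$ and to $u_T(L-\cdot)$, and reverse the second trajectory. We obtain one trajectory from $u_0$ to $d$ and one from $d$ to $u_T$. For $T\ge T_*:=2T_0+2$, join them by resting at $d$ for the time $T-T_*$.
\end{proof}

\subsection{An obstruction for bounded trajectories in small time}

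\begin{proof}[Proof of Theorem \ref{obs}]
Let $T\le1$, and let $u$ be a trajectory with zero initial state and $\|u(t)\|\le R$ on $[0,T]$. Take $\psi=\psi_1$ if $L/\pi$ is odd, and $\psi=\psi_2$ if it is even. In both cases
\begin{equation}\label{sign}
\psi(0,t)\ge1,\qquad \psi(L,t)\le-1.
\end{equation}
Define
\[
\bar u=\frac1L\int u,\qquad U(x,t)=\int_0^x(u-\bar u),\qquad N=|\bar u|+\|U\|_\infty,
\]
and $D=\|u\|^2+u(0,t)^2+u(L,t)^2$. Below, $c_0$ and $C$ are positive constants that depend only on $L$.

Substituting $u=U_x+\bar u$ in \eqref{moment} gives
\begin{equation}\label{id1}
\frac d{dt}\int u\psi=\frac12\int\psi_xU_x^2-\frac12[\psi U_x^2]+\bar u\Big(\int\psi_xU_x-[\psi U_x]\Big).
\end{equation}
Let $f=u+u^2/2$, and let $\ell$ be the affine function of $x$ that equals $f$ at both ends. Testing \eqref{weak} with the mean-zero primitives of functions in $C_c^\infty(0,L)$ shows that
\[
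U_t+U_{xxx}=\ell-f.
\]
Here $U\in L^2(0,T;H^2\cap H_0^1)$. Also $U_t\in L^2(0,T;H^{-1})$, because $\|u\|_\infty^2\le C\|u\|\|u\|_{H^1}$. We may thus multiply by $2\theta U$, where $\theta=(\psi-x/L)/6$, and obtain
\begin{equation}\label{id2}
\frac d{dt}\int\theta U^2=[\theta U_x^2]-3\int\theta_xU_x^2+\int(\theta_t+\theta_{xxx})U^2+2\int\theta U(\ell-f).
\end{equation}

Put $V=\int(u\psi+\theta U^2)$ and add \eqref{id1} and \eqref{id2}. By \eqref{sign}, the terms quadratic in $U_x$ sum to
\[
\frac{\|U_x\|^2}{2L}-\frac13[\psi U_x^2]-\frac16U_x(L,t)^2
\ \ge\ \frac{\|U_x\|^2}{2L}+\frac13U_x(0,t)^2+\frac16U_x(L,t)^2
\ \ge\ 2c_0D-CN^2.
\]
Since $\|\ell-f\|_{L^1}\le C(\sqrt D+D)$, the remaining terms are bounded in absolute value by $C(N\sqrt D+N^2+ND)$. Young's inequality yields
\begin{equation}\label{V}
\dot V\ge c_0D-C(N^2+ND).
\end{equation}

It remains to absorb the terms in $N$. The map $u\mapsto(\bar u,U)$ is compact from $L^2(0,L)$ to $\mathbb R\times C([0,L])$, and $L^2$ embeds injectively in $H^{-3}$. Ehrling's inequality therefore gives
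\[
N\le\eps\|u\|+C_\eps\|u\|_{H^{-3}}\qquad\text{for every }\eps>0.
\]
The equation gives $\|u_t\|_{H^{-3}}\le C(1+R)\|u\|$. As $u$ starts at zero, $\|u(t)\|_{H^{-3}}\le C(1+R)\int_0^T\|u\|\,dt$. It follows that
\[
\sup_{[0,T]}N\le\eps R+C_{\eps,R}T,\qquad \int_0^TN^2\,dt\le\big(2\eps^2+C_{\eps,R}T^2\big)\int_0^TD\,dt.
\]
Choose $\eps$ small and then $T_R\le 1$ small, both depending only on $L$ and $R$. For $T\le T_R$, integrating \eqref{V} gives $V(T)\ge V(0)=0$. Hence
\[
\int u(T)\psi(T)\ge-C\|u(T)\|^2.
\]
The states $u_T=-r\psi(T)$ with $0<r<1/C$ violate this inequality.
\end{proof}

\section{Conclusion and open issues}\label{sec4}

System \eqref{kdv} is locally exactly controllable around every constant $c>-1$ at every critical length, once the time is large enough. Two comments complete the picture.

\subsection{Control cost and small-time behavior}

Our proof gives no explicit value of $T_*$, and Question $\mathcal B$ remains open for unrestricted controls. By Proposition \ref{wp}, controls in a fixed ball of $L^2$ produce uniformly bounded trajectories from $0$ over a short time. So, if the answer is positive for $c=0$ and some $L\in\pi\N$, Theorem \ref{obs} forces the cost of reaching a neighborhood of $0$ to tend to infinity as $T\to0$, however small the neighborhood is taken. We make no short-time claim for $L\in\cN\setminus\pi\N$.

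\subsection{Neumann \emph{versus} Dirichlet conditions}

For $L\in2\pi\N$, the preprint \cite[Theorem 1.1]{ZL} shows that the nonlinear equation with the boundary conditions of \eqref{dir} is not locally controllable in any time, contrary to statements in \cite{CoCre,CeCre}. This does not affect our proof, which uses only the linear theory of \eqref{dir}. At the same lengths, Theorem \ref{main} shows that the Neumann system is locally controllable in large time. The proof relies on the line of constant equilibria, which Dirichlet conditions exclude.

\begin{thebibliography}{99}

\bibitem{CCZ} M. A. Caicedo, R. de A. Capistrano-Filho and B.-Y. Zhang, \emph{Neumann boundary controllability of the Korteweg--de Vries equation on a bounded domain}, SIAM J. Control Optim. 55 (2017), 3503--3532. Statement numbers refer to arXiv:1508.07525.

\bibitem{CS} R. de A. Capistrano-Filho and J. S. da Silva, \emph{Boundary controllability of the Korteweg-de Vries equation: The Neumann case}, arXiv:2310.04977.

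\bibitem{Cerpa} E. Cerpa, \emph{Exact controllability of a nonlinear Korteweg--de Vries equation on a critical spatial domain}, SIAM J. Control Optim. 46 (2007), 877--899.

\bibitem{CeCre} E. Cerpa and E. Cr\'epeau, \emph{Boundary controllability for the nonlinear Korteweg--de Vries equation on any critical domain}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 457--475.

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Math. Surveys Monogr. 136, Amer. Math. Soc., 2007.

\bibitem{CoCre} J.-M. Coron and E. Cr\'epeau, \emph{Exact boundary controllability of a nonlinear KdV equation with critical lengths}, J. Eur. Math. Soc. 6 (2004), 367--398.

\bibitem{CKN} J.-M. Coron, A. Koenig and H.-M. Nguyen, \emph{On the small-time local controllability of a KdV system for critical lengths}, J. Eur. Math. Soc. 26 (2024), 1193--1253.

\bibitem{CT} J.-M. Coron and E. Tr\'elat, \emph{Global steady-state controllability of one-dimensional semilinear heat equations}, SIAM J. Control Optim. 43 (2004), 549--569.

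\bibitem{Kato} T. Kato, \emph{On the Cauchy problem for the (generalized) Korteweg--de Vries equation}, Adv. Math. Suppl. Stud. 8, Academic Press, 1983, 93--128.

\bibitem{KdV} D. J. Korteweg and G. de Vries, \emph{On the change of form of long waves advancing in a rectangular canal, and on a new type of long stationary waves}, Philos. Mag. 39 (1895), 422--443.

\bibitem{NX} J. Niu and S. Xiang, \emph{Small-time local controllability of a KdV system for all critical lengths}, arXiv:2501.13640.

\bibitem{Rosier} L. Rosier, \emph{Exact boundary controllability for the Korteweg--de Vries equation on a bounded domain}, ESAIM Control Optim. Calc. Var. 2 (1997), 33--55.

\bibitem{ZL} Y. Zhuo and Z. Liu, \emph{Obstructions to local null controllability of the KdV equation at all critical lengths}, arXiv:2612.11055.

\end{thebibliography}
\end{document}
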